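# Active Learning of Conditional Mean Embeddings in High Dimensions: Polynomial Regret under a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential optimisation of $\mathbb E[f(x)\mid u]$ when the control $u$ is $d$-dimensional, the state $x$ is observed, and neither $f$ nor the conditional law is known. Suppose that the conditional mean embedding is $\nu$-Hölder smooth in $u$ and has an $r$-dimensional range. Suppose also that a Hölder error bound of order $q$ holds along an unknown connected set of embeddings joining the starting point to the optimum. For $q<\nu$ and known smoothness and error-bound constants, we obtain regret $\tilde O(\mathrm{poly}(d)\,n^{(\nu+qr)/(2\nu+qr)})$. The exponent of $n$ is optimal over compact control sets. In the worst case, exponentially many queries in $d$ are needed if the states are hidden, if the design is non-adaptive, or if $q\ge\nu$ and $r\ge2$. For location models drawn from a suitably scaled squared exponential Gaussian process, we prove that the error bound holds with $q=2$ on a fixed ball of mean states, with probability tending to one. All bounds concern queries, not running time.

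## 1 INTRODUCTION

Many systems have far more inputs than relevant outputs. A policy with thousands of parameters moves an object to a position in space, and a simulator with many coefficients returns a few summary statistics. The reward depends on the state that is reached, but only the control can be chosen.

Chowdhury et al. (2020) modelled this problem with conditional mean embeddings (Song et al., 2009). They argued that recording the states should pay off when the state dimension is much smaller than the control dimension $d$. Their regret bounds, however, contain the information gain of the whole control space, so the curse of dimensionality in $d$ remains. We ask when observed states can remove it.

Our answer uses the embedding to recognise that two distant controls have the same effect. If what can be reached near one can also be reached near the other, only one of them needs to be explored. The search then takes place in the range of the embedding. A Hölder error bound makes this reasoning valid, and its order $q$, compared with the smoothness $\nu$, decides whether the problem is tractable. Our contributions are as follows.

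- For $q<\nu$ and convex control sets, we learn controls for all embeddings in the region of the error bound that is connected to the start. The number of queries is essentially a packing number of the range times a polynomial in $d$ and the inverse accuracy (Theorem 4).
- If the range has dimension $r$, we compete with the best embedding in that region at regret $\tilde O(\mathrm{poly}(d)\,n^{(\nu+qr)/(2\nu+qr)})$. The degree of the polynomial depends only on $\nu$ and $q$ (Theorem 5). Over compact control sets, the exponent of $n$ cannot be improved (Theorem 8).
- In the same class, $e^{\Omega(d)}$ queries are needed without the states, without adaptivity, or when $q\ge\nu$ and $r\ge2$ (Theorem 6). The separation from reward-only methods also holds, at inverse polynomial accuracy, in the Matérn model of Chowdhury et al. (2020) with non-integer $\nu>2$ (Proposition 7).
- For a high-dimensional location model drawn from a scaled squared exponential Gaussian process, the error bound holds with $q=2$ on a fixed ball of mean states, with probability tending to one (Theorem 10).

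## 2 RELATED WORK

For Matérn objectives on a $d$-dimensional cube, the optimal black-box regret is $n^{(\nu+d)/(2\nu+d)}$ up to logarithms (Scarlett et al., 2017; Salgia et al., 2021). Intermediate outputs are used in composite optimisation (Astudillo and Frazier, 2019), in cascaded kernel bandits (Li and Scarlett, 2022) and with vector-valued measurements (Wang and Jones, 2026). The available regret guarantees still depend on the complexity of the full input space. Mediator feedback can remove this dependence when the conditional distributions are known (Eldowa et al., 2024). Subspace methods remove it when the objective factors through a linear projection (Djolonga et al., 2013; Wang et al., 2016). Here the map from controls to distributions is unknown and nonlinear.

Keeping only candidates with new outcomes is the idea of novelty search (Lehman and Stanley, 2011), which has a Bayesian variant (Tang et al., 2024) and, in its quality-diversity form, guarantees for combinatorial problems (Qian et al., 2024). Our covering step is also related to numerical continuation (Henderson, 2002) and to merging arms by estimated similarity (Wanigasekara and Yu, 2019). Our refinement step follows zooming and local polynomial bandits (Kleinberg et al., 2008; Liu et al., 2021). We are not aware of an earlier polynomial-in-$d$ regret bound, or of the threshold $q=\nu$, for the present problem.

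The error bound is a form of Hölder metric regularity (Frankowska and Quincampoix, 2012), that is, of quantitative openness. Levin et al. (2024, Theorem 2.3) show that a smooth parametrisation creates no spurious local optimum for any cost exactly when it is open. Our exponential lower bounds use hidden directions, as in Nemirovski (1994) and Dong et al. (2021).

## 3 PROBLEM STATEMENT

Let $\mathcal U\subset\mathbb R^d$ be compact, with a given starting control $u_0$, and write $\mathcal U(a,\rho)=\{u\in\mathcal U:\|u-a\|\le\rho\}$. In round $t$ the learner picks $u_t\in\mathcal U$. It observes a fresh state $x_t\sim P_{u_t}$ and a reward $y_t=f(x_t)+\zeta_t$. The noise is 1-sub-Gaussian given the past and $x_t$.

The state space carries a kernel $k$ with $k(x,x)\le1$, feature map $\phi$ and reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. We assume $\|f\|_k\le1$ and put
$$\vartheta(u)=\mathbb E[\phi(x)\mid u],\qquad g(u)=\langle f,\vartheta(u)\rangle_k,\qquad \mathcal M=\vartheta(\mathcal U).$$
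The cumulative regret is $R_n=\sum_{t\le n}(\max g-g(u_t))$.

**Smoothness assumptions:** Fix $\nu>1$ and $L\ge1$, and let $\ell=\lceil\nu\rceil-1$.

**Assumption 1.** For every $a\in\mathcal U$ there is an $\mathcal H_k$-valued polynomial $T_a$ of degree at most $\ell$ such that $\|\vartheta(u)-T_a(u)\|_k\le L\|u-a\|^\nu$ for all $u\in\mathcal U$.

This makes $\vartheta$ continuous and $\mathcal M$ compact. It is implied by the usual assumption on the embedding operator.

**Lemma 1.** *Let $\nu$ be non-integer, and let $c$ be the isotropic Matérn-$\nu$ or squared exponential kernel on $\mathcal U$, with feature map $\phi_c$. If $\vartheta=\Theta\phi_c$ with $\|\Theta\|_{\rm op}\le B$, then Assumption 1 holds with $L=\max\{1,CB\}$, where $C$ depends only on $\nu$ and the length-scale.*

*Proof.* Identify $\phi_c(u)$ with $e^{i\langle\cdot,u\rangle}$ in $L^2$ of the spectral measure, viewed as a real Hilbert space, and extend $\Theta$ by orthogonal projection. The one-dimensional marginal of the spectral measure does not depend on $d$ and has density at most $C|s|^{-2\nu-1}$. With $t=\|u-a\|$, the degree-$\ell$ Taylor remainder of $\phi_c$ therefore has squared norm at most
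$$C\int\min\{|st|^{2\ell+2},|st|^{2\ell}\}\,|s|^{-2\nu-1}\,ds=C't^{2\nu}.$$
The integral converges because $\ell<\nu<\ell+1$. Now apply $\Theta$. ∎

**Distribution assumptions:** Fix $q\ge1$ and $\mu\in(0,1]$. Call $\psi\in\mathcal M$ *regular* if, for all $u\in\mathcal U$ and $\rho\in(0,1]$,
$$\|\vartheta(u)-\psi\|_k\le\mu\rho^q\quad\Longrightarrow\quad\psi\in\vartheta(\mathcal U(u,\rho)).\tag{1}$$
In words, a control that nearly produces $\psi$ is close to one that produces it exactly. Regularity of order $q$ implies regularity of every larger order.

We assume that $\vartheta(u_0)$ is regular and let $\Omega$ be its connected component in the set of regular embeddings. Our upper bounds control
$$R_n^\Omega=\sum_{t\le n}(g_\Omega-g(u_t))_+,\qquad g_\Omega=\sup_{\psi\in\Omega}\langle f,\psi\rangle_k.$$
The optimum is *accessible* if $g_\Omega=\max g$, and then $R^\Omega_n=R_n$. One path of regular embeddings from the start to the optimum is enough. The reward may be flat or decreasing along this path.

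Let $N(t)$ be the largest number of points of $\mathcal M$ at mutual distance at least $t$. For regret bounds we also use the following.

**Assumption 2.** There are $r>0$ and $A\ge1$ with $N(t)\le(A/t)^r$ for all $t\in(0,1]$.

The learner knows $\nu,L,q,\mu$. It does not know $\Omega$, $r$ or $A$.

## 4 ALGORITHM DESIGN

We first describe a local estimator of the embedding. Let $p=\binom{d+\ell}{\ell}\le(d+1)^\ell$, and let $S\subset\mathcal U(a,R)$ be non-empty and compact.

The restrictions to $S$ of real polynomials of degree at most $\ell$ form a space of some dimension $s\le p$. Fix a basis, and choose *nodes* $v_1,\dots,v_s\in S$ that maximise the absolute determinant of the evaluation matrix. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule there are polynomials $w_i$ of degree at most $\ell$ such that
$$|w_i(u)|\le1,\qquad T(u)=\sum_iw_i(u)T(v_i)\qquad(u\in S)\tag{2}$$
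for every real or $\mathcal H_k$-valued polynomial $T$ of degree at most $\ell$.

The routine $\mathrm{FIT}(a,R,S)$ queries each node
$$\left\lceil 8\log(8\iota^2/\delta)/(LR^\nu)^2\right\rceil\tag{3}$$
times, where $\iota$ is the index of that node among all nodes of the run. Let $\bar\phi_i$ and $\bar y_i$ be the averages of $\phi(x)$ and $y$ at $v_i$. The routine returns the polynomials
$$\hat\vartheta=\sum_iw_i\bar\phi_i,\qquad\hat g=\sum_iw_i\bar y_i.$$
These are *$\varepsilon$-accurate* on a set if $\|\hat\vartheta-\vartheta\|_k\le\varepsilon$ and $|\hat g-g|\le\varepsilon$ there.

### 4.1 COVERING THE RANGE

A *cell* $(a,S)$ consists of an anchor $a$, a set $S$ of controls, and estimates $\hat\vartheta_S,\hat g_S$. Algorithm 1 opens a new cell whenever it predicts a distribution unlike that of every anchor. Rewards play no part in this decision.

> **Algorithm 1: COVER$(\rho)$**
>
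> 1. Set $\omega=\mu\rho^q$. Create and fit the cell $(u_0,\mathcal U(u_0,2\rho))$.
> 2. **While** some cell $(a,S)$ contains a control $u$ with $\|\hat\vartheta_S(u)-\hat\vartheta_{S'}(a')\|_k>\omega/2$ for every existing cell $(a',S')$, create and fit the cell $(u,\mathcal U(u,2\rho))$.

### 4.2 AN ELIMINATION ALGORITHM

For $q<\nu$, define
$$\rho_0=\Big(\frac{\mu}{24\cdot2^{\nu+q}pL}\Big)^{\frac1{\nu-q}},\quad\rho_j=2^{-j}\rho_0,\quad\omega_j=\mu\rho_j^q,\quad\varepsilon_j=3pL(2\rho_j)^\nu.$$
Then $\varepsilon_0=\omega_1/8$. Since $q<\nu$,
$$\varepsilon_j\le\omega_{j+1}/8\qquad\text{for all }j\ge0.\tag{4}$$
A cell $(a,S)$ of level $j$ is fitted by $\mathrm{FIT}(a,2\rho_j,S)$.

> **Algorithm 2: CME-ELIM**
>
> 1. Run COVER$(\rho_0)$. Its cells form level 0. Set $\tau_{-1}=-\infty$.
> 2. **For** $j=0,1,\dots$:
>    1. Let $\tau_j$ be the larger of $\tau_{j-1}$ and the maximum of $\hat g_S(u)-\varepsilon_j$ over level-$j$ cells $(a,S)$ and $u\in S$.
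>    2. For each such cell put $S^+=\{u\in S:\hat g_S(u)+\varepsilon_j\ge\tau_j\}$. Each pair $(S,u)$ with $u\in S^+\cap\mathcal U(a,\rho_j)$ is a *candidate*, with label $\hat\vartheta_S(u)$.
>    3. If there is no candidate, play forever a control at which $\tau_j$ was attained.
>    4. Select a maximal family of candidates whose labels are pairwise more than $\omega_{j+1}/2$ apart.
>    5. For each selected $(S,u)$, create and fit the level-$(j+1)$ cell $(u,S^+\cap\mathcal U(u,\rho_j))$.

**Computational complexity:** Distances between estimated embeddings are computed from Gram matrices. Choosing nodes and candidates requires non-convex optimisation, as does maximising an acquisition function in Bayesian optimisation. We assume these steps are solved exactly and count only queries.

## 5 THEORETICAL RESULTS

Assumption 1 is in force throughout. We give the learning guarantee first, then the regret bound, and then the lower bounds.

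### 5.1 ACTIVE LEARNING OF THE RANGE

Let $\eta=(2\cdot4^\ell p)^{-1/(\nu-\ell)}$.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for every call $\mathrm{FIT}(a,R,S)$ of a run.*

*(i) The estimates are $3pLR^\nu$-accurate on $S$.*

*(ii) If $\mathcal U$ is convex and $S=\mathcal U(a,R)$, they are $2L(R/\eta)^\nu$-accurate on $\mathcal U(a,R/\eta)$.*

*Proof.* Condition on the history when a node $v$ is started, and let $m$ be its number of queries. The vectors $\phi(x)-\vartheta(v)$ are independent, centred, and have norm at most 2. By the Hilbert-space Hoeffding inequality (Pinelis, 1994, Theorem 3.5), the norm of their average exceeds $t$ with probability at most $2e^{-mt^2/8}$. The variables $y-g(v)$ are conditionally sub-Gaussian with variance proxy 2, so their average satisfies the same bound.

Take $t=LR^\nu$. By Equation 3, node $\iota$ has an error above $t$ with probability at most $\delta/(2\iota^2)$. These probabilities sum to less than $\delta$. Suppose no node has such an error.

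Then $\|\bar\phi_i-T_a(v_i)\|_k\le2LR^\nu$. Equation 2 gives $\|\hat\vartheta-T_a\|_k\le2pLR^\nu$ on $S$, and Assumption 1 gives (i) for $\hat\vartheta$.

For (ii), take $u\in\mathcal U(a,R/\eta)$. The polynomial $t\mapsto(\hat\vartheta-T_a)(a+t(u-a))$ has norm at most $2pLR^\nu$ on $[0,\eta]$. Chebyshev's extremal inequality, applied to its scalar projections, bounds its norm at $t=1$ by
$$(4/\eta)^\ell\,2pLR^\nu=L(R/\eta)^\nu.$$
Assumption 1 adds another $L(R/\eta)^\nu$.

The same arguments apply to $\hat g$, with $\langle f,T_a\rangle_k$ in place of $T_a$. ∎

**Lemma 3.** *Let $\rho\le1$, and suppose that each cell of COVER$(\rho)$ is $\omega/8$-accurate on its set. Then the algorithm stops with at most $N(\omega/4)$ cells, and its anchors satisfy*
$$\Omega\subset\bigcup_a\vartheta(\mathcal U(a,\rho)).$$

*Proof.* The true embedding of a new anchor is more than $\omega/2-2\omega/8=\omega/4$ from those of all earlier anchors. This bounds the number of cells.

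Put $\mathrm{dist}(\psi)=\min_a\|\psi-\vartheta(a)\|_k$, the minimum being over the final anchors. By the stopping rule, $\mathrm{dist}(\vartheta(u))\le3\omega/4$ for every control $u$ in a cell. If $\psi\in\Omega$ and $\mathrm{dist}(\psi)<\omega$, Equation 1 gives $\psi=\vartheta(u)$ with $u\in\mathcal U(a,\rho)$ for some anchor $a$. Hence
$$\{\psi\in\Omega:\mathrm{dist}(\psi)<\omega\}=\{\psi\in\Omega:\mathrm{dist}(\psi)\le3\omega/4\}.$$
This set is open and closed in $\Omega$ and contains $\vartheta(u_0)$. It is therefore all of $\Omega$, and the inclusion follows. ∎

**Theorem 4.** *Let $\mathcal U$ be convex, $q<\nu$ and $\varepsilon>0$. Set*
$$\rho=\min\Big\{\Big(\frac{\varepsilon}{2^{\nu+1}L}\Big)^{\frac1\nu},\Big(\frac{\mu}{2^{\nu+4}L}\Big)^{\frac1{\nu-q}}\Big\},\qquad N=N(\mu\rho^q/4).$$
*Run COVER$(\rho)$, fitting the cell with anchor $a$ by $\mathrm{FIT}(a,2\eta\rho,\mathcal U(a,2\eta\rho))$. With probability at least $1-\delta$, all cells are $\varepsilon$-accurate, every element of $\Omega$ is the embedding of a control in some cell, and the number of queries is at most*
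$$C_\nu\,N\,p^{1+\frac{2\nu}{\nu-\ell}}\,(L\rho^\nu)^{-2}\log(8p^2N^2/\delta).$$

*Proof.* By Lemma 2(ii), each cell is accurate to $2L(2\rho)^\nu\le\min\{\varepsilon,\mu\rho^q/8\}$. Lemma 3 gives the coverage and shows that there are at most $pN$ nodes. Equation 3 with $R=2\eta\rho$ bounds the queries at each node. ∎

**Interpretation of the bound:** Assumption 2 is not needed here. If the state space is compact and $k$ is continuous, $\mathcal M$ lies in the closed convex hull of the state features, which is compact. Then $N$ is bounded independently of $d$. For a fixed state space and fixed $L,\mu,\varepsilon$, the cost is polynomial in the control dimension, with a degree that depends only on $\nu$.

### 5.2 REGRET BOUND OF CME-ELIM

**Theorem 5.** *Let $\mathcal U$ be any compact set, let $q<\nu$, and let Assumption 2 hold. With probability at least $1-\delta$, CME-ELIM satisfies, for all $n$,*
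$$R_n^\Omega\le C_{\nu,q}\Big(\frac A\mu\Big)^{\frac\nu q}\Big(\frac{pL}\mu\Big)^{\frac\nu{\nu-q}}\sqrt{p\log(8n^2/\delta)}\;\,n^{\frac{\nu+qr}{2\nu+qr}}.$$

*Proof.* Work on the event of Lemma 2, where cells of level $j$ are $\varepsilon_j$-accurate. Fix $\psi^\star\in\Omega$, and put $g^\star=\langle f,\psi^\star\rangle_k$ and $F=\vartheta^{-1}(\psi^\star)$.

*Step 1: merging does not lose the comparator.* We claim that if $\tau_{j-1}\le g^\star$, then:

- (I) every level-$j$ cell $(a,S)$ contains $F\cap\mathcal U(a,2\rho_j)$;
- (II) for some level-$j$ cell, $F\cap\mathcal U(a,\rho_j)$ is non-empty.

For $j=0$, (I) is immediate. Statement (II) follows from Lemma 3, which applies by Equation 4.

Now suppose $\tau_j\le g^\star$, so that both statements hold at level $j$. Accuracy gives $F\cap S\subset S^+$ in every level-$j$ cell. A selected candidate $(S,u)$ satisfies $\mathcal U(u,2\rho_{j+1})\subset\mathcal U(a,2\rho_j)$. This proves (I) at level $j+1$.

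By (I) and (II), some point of $F$ is a candidate. By maximality, its label is within $\omega_{j+1}/2$ of the label of a selected candidate $(S,u)$. Thus
$$\|\vartheta(u)-\psi^\star\|_k\le\omega_{j+1}/2+2\varepsilon_j\le\omega_{j+1}.$$
Equation 1 gives a point of $F$ in $\mathcal U(u,\rho_{j+1})$, which proves (II).

*Step 2: regret per round.* We have $\tau_j\ge g^\star-2\varepsilon_j$ at every level. This follows from (I) and (II) if $\tau_{j-1}\le g^\star$, and from monotonicity of $\tau_j$ otherwise. A control $u$ played at level $j+1$ lies in some $S^+$, so
$$g(u)\ge\tau_j-2\varepsilon_j\ge g^\star-4\varepsilon_j.$$
If there is no candidate, Step 1 shows that $\tau_j>g^\star$. The control then played has value at least $\tau_j$ and incurs no regret.

A round at level 0 costs at most 2, and $\varepsilon_0\le1/8$. Hence every round at level $j\ge0$ costs at most $G\rho_j^\nu$, where $G=2^\nu\rho_0^{-\nu}$.

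*Step 3: rounds per level.* The anchors of level $j$ have true embeddings at least $\omega_j/4$ apart. For $j=0$ this was shown in Lemma 3, and for $j\ge1$ it follows from the selection rule and Equation 4. So level $j$ has at most $(4A/\omega_j)^r$ cells.

Let $\kappa=2\nu+qr$ and $Q=9p\log(8n^2/\delta)(4A/\mu)^r$. By Equation 3, at most $Q\rho_j^{-\kappa}$ of the first $n$ rounds belong to level $j$.

Put $\bar\rho=(Q/n)^{1/\kappa}$. Levels with $\rho_j\le\bar\rho$ cost at most $Gn\bar\rho^\nu$ in total. The others cost at most
$$GQ\sum_{j:\,\rho_j>\bar\rho}\rho_j^{\nu-\kappa}\le2GQ\bar\rho^{\,\nu-\kappa}=2Gn\bar\rho^{\,\nu}.$$
The sum of $(g^\star-g(u_t))_+$ is thus at most $3GQ^{\nu/\kappa}n^{1-\nu/\kappa}$. Substitute $\rho_0$, use $\nu/\kappa\le1/2$ and $r\nu/\kappa\le\nu/q$, and take the supremum over $\psi^\star\in\Omega$. ∎

**Comparison with CME-UCB:** The improved bound of Chowdhury et al. (2020) contains the term $\gamma_{c,n}\sqrt n$, where $\gamma_{c,n}$ is the information gain on $\mathcal U$. The standard estimate of this gain is $(\log n)^{d+1}$ for the squared exponential kernel. For Matérn kernels it is a power of $n$ whose exponent tends to one as $d$ grows. Under their operator assumption, Lemma 1 and Theorem 5 replace $d$ in the exponent by $qr$, provided that $q<\nu$, Assumption 2 holds and the optimum is accessible.

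### 5.3 LOWER BOUNDS

In this section the state space is finite and $k(x,x')=\mathbf 1\{x=x'\}$, so $\vartheta(u)$ is the vector of state probabilities. State 0 receives whatever probability is not otherwise assigned. The objective $f$ is the indicator of the last state, and there is no observation noise.

If $\theta$ is uniform on the unit sphere of $\mathbb R^j$ and $\|u\|\le1$, then (Ball, 1997, Lemma 2.2)
$$\mathbb P(\langle\theta,u\rangle>t)\le e^{-jt^2/2}.\tag{5}$$

**Theorem 6.** *Let $\nu>1$ and let $d\ge4$ be even. In each case below there is a distribution over instances on a convex control set with the following properties. Assumptions 1 and 2 hold, the constants $L,\mu,A$ depend only on $\nu$, the optimum is accessible, and $\max g=1/2$. Yet every algorithm of the stated type has $g(u_n)=0$ with probability at least $1-ne^{-d/64}$.*

*(a) $q=r=1$, and the algorithm observes only rewards.*

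*(b) $q=r=1$, and the algorithm observes states and rewards but chooses $u_1,\dots,u_{n-1}$ in advance.*

*(c) $q=\nu$ and $r=2$, and the algorithm is arbitrary.*

*In cases (a) and (c), moreover, $R_n=n/2$ with that probability.*

*Proof of (a) and (b).* Let $\mathcal U$ be the product of two unit balls of $\mathbb R^{d/2}$, with $u_0=0$. Draw independent uniform unit vectors $\theta_1,\theta_2$ and put $s_i=\langle\theta_i,u^{(i)}\rangle$.

Take a smooth $\chi$ with $0\le\chi'\le4$ that equals 0 on $(-\infty,1/4]$ and 1 on $[3/4,\infty)$. Take a smooth $b:\mathbb R\to[0,1]$ that vanishes on $(-\infty,33/32]$ and has $b(17/16)=1$. Define
$$m(u)=s_1+\tfrac18\chi(s_1)s_2,\qquad P_u(1)=\frac{1+m(u)}8,\qquad P_u(2)=\frac{b(m(u))}2.$$
The embedding is a fixed smooth function of $(s_1,s_2)$, so Assumption 1 holds. Its range is a fixed Lipschitz curve parametrised by $m$, so Assumption 2 holds with $r=1$.

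We show that the embeddings corresponding to levels $z\in[0,17/16]$ of $m$ are regular. Note that $\partial m/\partial s_1\ge1/2$ and $\partial m/\partial s_2=\chi(s_1)/8\ge0$.

Suppose $m(u)<z$. Move along the segment from $u$ to $(\theta_1,\theta_2)$, where $m=9/8$, parametrised by $[0,1]$. Each $s_i$ increases at a rate of at least the current value of $1-s_i$. While $m\le17/16$, one of two cases holds:

- If $s_1\le31/32$, then $m$ increases at rate at least $1/64$.
- If $s_1>31/32$, then $\chi(s_1)=1$ and $s_2\le3/4$, so $m$ increases at rate at least $1/32$.

The segment has length less than 3, so level $z$ is reached within distance $192|z-m(u)|$.

Suppose instead $m(u)>z$. Then $s_1>0$. Moving $u^{(1)}$ along the segment to $-\theta_1$ decreases $m$ at rate at least $1/2$, so level $z$ is reached within distance $4|z-m(u)|$.

The distance between embeddings is at least $1/8$ of the difference in $m$. Equation 1 therefore holds with $q=1$ and $\mu=1/1536$ along a curve from $\vartheta(0)$ to the optimum.

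A control with $g>0$ must have $s_2>1/4$. For a fixed control this has probability at most $e^{-d/64}$, by Equation 5.

For (a), consider the queries the algorithm would make if all rewards were zero. They are independent of $\theta_2$. With probability at least $1-ne^{-d/64}$, the first $n$ of them have $s_2\le1/4$, and then they are the actual queries.

For (b), all $n-1$ design points have $s_1\le1/4$ with probability at least $1-(n-1)e^{-d/64}$. This event depends only on $\theta_1$ and the design. On it, the data and hence $u_n$ are independent of $\theta_2$. One more use of Equation 5 completes the proof.

*Proof of (c).* Let $\mathcal U$ be the unit ball, $u_0=0$, and $\theta$ a uniform unit vector. Take a non-decreasing $\alpha$, smooth on $(0,\infty)$, with $\alpha(w)=w^\nu$ on $[0,1/2]$ and $\alpha=1$ on $[1,\infty)$. For $u\ne0$ write $t=\|u\|$ and $w=\|u/t-\theta\|$, and set
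$$P_u(1)=\tfrac12t^\nu\alpha(w),\qquad P_u(2)=\tfrac12t^\nu(1-\alpha(w)).$$
Both are zero at $u=0$. The range lies in a triangle, so Assumption 2 holds with $r=2$.

Both functions are positively homogeneous of degree $\nu$, and away from the origin their $\ell$-th derivatives are locally $(\nu-\ell)$-Hölder. By homogeneity, these derivatives are globally $(\nu-\ell)$-Hölder. The Taylor remainder between $a$ and $u$ involves only the span of $\theta,a,u$. So Assumption 1 holds with the constant for dimension three.

For $z\in[0,1]$, put $e=\|\vartheta(u)-\vartheta(z\theta)\|_k$. The coordinates of states 1 and 0 give $t^\nu\alpha(w)\le2e$ and $|t^\nu-z^\nu|\le2e$. Since $\alpha(w)\ge(w/2)^\nu$ on $[0,2]$,
$$\|u-z\theta\|\le tw+|t-z|\le3(2e)^{1/\nu}.$$
Thus the curve $z\mapsto\vartheta(z\theta)$ is regular with $q=\nu$ and $\mu=3^{-\nu}/2$. It ends at the optimum.

If $\langle\theta,u\rangle\le\|u\|/2$, then $P_u$ equals the reference law $(1-t^\nu/2,\,t^\nu/2,\,0)$, which does not involve $\theta$. Run the algorithm on this reference law. By Equation 5, its first $n$ queries all satisfy the inequality with probability at least $1-ne^{-d/8}$. Couple the actual run to agree with the reference run until a query violates it. ∎

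The separation from reward-only methods does not depend on enlarging the RKHS model to a Hölder class.

**Proposition 7.** *Let $\mathcal U$ be the unit sphere of $\mathbb R^d$, $d\ge2$, and let $c$ be a Matérn-$\nu$ kernel with fixed length-scale and non-integer $\nu>2$. There is a distribution over instances with $\vartheta=\Theta\phi_c$, $\|\Theta\|_{\rm op}\le B$, $q=2$, $r=1$ and $\Omega=\mathcal M$, where $B,\mu,A$ are independent of $d$, on which every reward-only algorithm has*
$$R_n\ge\tfrac14d^{-(\nu+1)/2}\,n$$
*with probability at least $1-3ne^{-d/4}$.*

*Proof.* Let $\theta$ be uniform on the sphere, $s=\langle\theta,u\rangle$ and $\Delta=d^{-(\nu+1)/2}/2$. Put $P_u(1)=(1+s)/4$ and $P_u(2)=\Delta s^{2d}$.

The Matérn kernel equals $\mathbb E\exp(-V\|u-u'\|^2/2)$, where $V$ is inverse gamma with shape $\nu$. On the sphere it is therefore $\sum_ia_i\langle u,u'\rangle^i$ with $a_i=\mathbb E[e^{-V}V^i/i!]$. The density of $V$ is at least a constant times $v^{-\nu-1}$ on $[1,\infty)$, so $a_i\ge C^{-1}(i+1)^{-\nu-1}$. Since $\|s^i\|_c^2\le1/a_i$, all three state probabilities have $\mathcal H_c$-norm bounded independently of $d$. This bounds $\Theta$.

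The embedding is a uniformly Lipschitz function of $s$, which gives $r=1$. Along a meridian, one can change $s$ to $s'$ by moving a distance of at most $\sqrt{2|s-s'|}$. So every embedding is regular with $q=2$ and $\mu=1/8$.

Consider the first $n$ queries made under all-zero rewards. By Equation 5, they all have $s^2\le1/2$ with probability at least $1-2ne^{-d/4}$. Each then has $g\le\Delta2^{-d}$. The actual rewards are consequently all zero, except with further probability $n2^{-d}$. As $\max g=\Delta$, the claim follows. ∎

On these instances, Lemma 1 and Theorem 5 give regret $\tilde O(\mathrm{poly}(d)\,n^{(\nu+2)/(2\nu+2)})$ once the states are observed. We next show that the exponent in Theorem 5 is exact.

**Theorem 8.** *Let $1\le q<\nu$ and let $r$ be a positive integer. There are a compact set $\mathcal U$ and constants $L,\mu,A,C$ such that, for every $n$ and every algorithm, some instance satisfying Assumptions 1 and 2 with $\Omega=\mathcal M$ has*
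$$\mathbb ER_n\ge C^{-1}n^{\frac{\nu+qr}{2\nu+qr}}.$$
*For $q=1$, the set $\mathcal U$ is the cube $[0,1]^r$.*

*Proof.* For $q>1$, Assouad's theorem (Assouad, 1983) gives a map $\Gamma$ from $[0,1]^r$ into a Euclidean space with $\|\Gamma(s)-\Gamma(s')\|\asymp\|s-s'\|^{1/q}$. Let $\mathcal U$ be its graph. For $q=1$, let $\mathcal U=[0,1]^r$. In both cases $s$ consists of coordinates of $u$, and $\|u-u'\|^q\asymp\|s-s'\|$.

Put $\beta=\nu/q>1$, $J=\lceil4n^{1/(2\beta+r)}\rceil$ and $\Delta=J^{-\beta}/4$. Split $[0,1]^r$ into $J^r$ equal cubes with centres $z_i$. Let $h_i(s)=\Delta\,b(J(s-z_i))$, where $b$ is a smooth $[0,1]$-valued bump supported in $(-1/2,1/2)^r$ with $b(0)=1$. Instance $i$ has
$$P_u(j)=\frac{s_j}{4r}\quad(1\le j\le r),\qquad P_u(r+1)=\frac14+h_i(s).$$

The $h_i$ are uniformly $\beta$-Hölder smooth. Their Taylor polynomials in $s$ have degree at most $\ell$ and error $O(\|s-s'\|^\beta)=O(\|u-u'\|^\nu)$, which gives Assumption 1. The embedding is uniformly bi-Lipschitz in $s$. This gives Assumption 2, and also Equation 1 at every point of $\mathcal M$.

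Run the algorithm on the instance without a bump. Some cube $i$ receives at most $n/J^r\le n/4$ queries in expectation. Each query there contributes at most $8\Delta^2$ to the Kullback–Leibler divergence from instance $i$, and other queries contribute nothing. The total is at most $8\Delta^2n/J^r\le1/8$.

By Pinsker's inequality, cube $i$ receives at most $n/2$ queries in expectation under instance $i$. Hence $\mathbb ER_n\ge n\Delta/2$, which has the stated order. ∎

## 6 APPLICATION TO LIKELIHOOD-FREE INFERENCE

Let $u$ be the parameter of a simulator and $x$ its summary statistics. The kernel likelihood of an observation $x_o$ is $\langle\phi(x_o),\vartheta(u)\rangle_k$ (Hsu and Ramos, 2019), and Chowdhury et al. (2020) maximise it by adaptive simulation. Minimum discrepancy estimation instead minimises $\|\vartheta(u)-\hat\psi_o\|_k$, where $\hat\psi_o$ is the empirical embedding of the data (Briol et al., 2019). Both criteria are 1-Lipschitz functions of the embedding. One run of Algorithm 1 serves all such criteria.

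**Corollary 9.** *On the event of Theorem 4, the following holds simultaneously for all 1-Lipschitz $\Phi:\mathcal H_k\to\mathbb R$. If $\hat u$ maximises $\Phi(\hat\vartheta_S(u))$ over all cells $(a,S)$ and $u\in S$, then*
$$\Phi(\vartheta(\hat u))\ge\sup_{\psi\in\Omega}\Phi(\psi)-2\varepsilon.$$

*Proof.* Every $\psi\in\Omega$ is attained in some cell. Replacing $\vartheta$ by its estimate changes $\Phi$ by at most $\varepsilon$, both at that control and at $\hat u$. ∎

The data may arrive after the simulations, and the parameter need not be identifiable.

## 7 RANDOM SIMULATORS ARE REGULAR

We now show that the error bound arises without being built into the model. Consider
$$x=m(u)+\xi\in\mathbb R^D,\qquad m=d^{-1/2}(G_1,\dots,G_D).$$
The $G_i$ are independent centred Gaussian processes on $\mathbb R^d$ with covariance $e^{-\|u-u'\|^2/2}$, and $\xi$ is independent noise with an arbitrary fixed law. The control set is the ball of radius $\sqrt d$, and $u_0=0$.

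Fix an integer $\nu\ge3$. Let $k$ be stationary, with a positive continuous spectral density that has finite moments of order $2\nu$. Squared exponential kernels qualify, as do Matérn kernels of order above $\nu$. Write $\Psi(z)=\mathbb E\phi(z+\xi)$, so that $\vartheta=\Psi\circ m$.

**Theorem 10.** *Fix $D$, $\nu$, $k$, the law of $\xi$, and $z_0\in(0,2)$.*

*(i) With probability tending to one as $d\to\infty$, Assumptions 1 and 2 hold with $r=D$ and with $L,A$ polylogarithmic in $d$. Moreover, for $q=2$ and $\mu=1/(C\log d)$, the set $\Omega$ contains $\Psi(z)$ for all $\|z\|\le z_0$. On this event, with probability at least $1-\delta$, the regret of CME-ELIM against $\max_{\|z\|\le z_0}\mathbb Ef(z+\xi)$ is*
$$O\Big(d^{4\nu}\,n^{\frac{\nu+2D}{2\nu+2D}}\sqrt{\log(8n^2/\delta)}\Big).$$

*(ii) Suppose that $f(z+\xi)=0$ almost surely whenever $\|z\|\le\epsilon$, and that the reward noise is i.i.d. and independent of everything else. Then every reward-only algorithm has $g(u_1)=\dots=g(u_n)=0$ with probability at least $1-2Dn\,e^{-\epsilon^2d/(2D)}$.*

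For example, let $k$ be a Matérn kernel and $\|\xi\|\le1/4$. Let $f$ be a smooth bump that is positive exactly on the open ball of radius $1/2$ around a unit vector. Both parts then apply, with $z_0=1$ and $\epsilon=1/4$.

The proof adapts the Hessian step of Subag (2021), which Montanari and Subag (2023) use for random systems of equations. Related second-order conditions for openness are classical in control theory (Agrachev and Sachkov, 2004).

*Proof.* Put $\beta=(2-z_0)/4$. Constants may depend on the fixed quantities.

*Step 1: derivative bounds.* For $0\le j\le\nu$, consider the Gaussian process $(u,v)\mapsto\nabla^jG_i(u)[v,\dots,v]$ on $\{\|u\|\le2\sqrt d,\ \|v\|=1\}$. It has bounded variance and is Lipschitz in $L^2$, with constants independent of $d$. Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007) show that its supremum is $O(\sqrt{d\log d})$ with probability tending to one. Thus $m$ and its first $\nu$ derivatives have operator norm at most $K=C\sqrt{\log d}$ on that ball.

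The moment condition gives $\Psi$ bounded derivatives up to order $\nu$. Hence Assumptions 1 and 2 hold with $L=CK^\nu$, $A=CK$ and $r=D$.

If $\hat k$ denotes the spectral density, then
$$\|\Psi(z)-\Psi(z')\|_k^2=\int|e^{i\langle w,z-z'\rangle}-1|^2\,|\mathbb Ee^{i\langle w,\xi\rangle}|^2\,\hat k(w)\,dw\ge c_0^2\min\{1,\|z-z'\|^2\}\tag{6}$$
for some $c_0\in(0,1]$, because the weight is bounded below near $w=0$.

*Step 2: directions of positive curvature.* For a unit vector $\lambda\in\mathbb R^D$, let
$$W(u,\lambda)=\nabla^2\langle\lambda,m(u)\rangle+\langle\lambda,m(u)\rangle I.$$
Differentiating the covariance gives $\mathbb E[W_{ab}W_{a'b'}]=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/d$. So $W$ is a matrix from the Gaussian orthogonal ensemble, with limiting spectrum $[-2,2]$.

Let $\varphi(t)=\min\{(t-2+\beta)_+,1\}$. By the semicircle law, the mean of $d^{-1}\mathrm{tr}\,\varphi(W)$ has a positive limit. By the Hoffman–Wielandt inequality, this statistic is a $(\sqrt2/d)$-Lipschitz function of independent standard Gaussians (see Anderson et al., 2010). Gaussian concentration then shows that $W$ has fewer than $D+2$ eigenvalues above $2-\beta$ with probability at most $e^{-d^2/C}$, for large $d$.

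On the event of Step 1, $W$ is $CK$-Lipschitz in $(u,\lambda)$ in operator norm. A net of mesh $\beta/(CK)$ has $e^{O(d\log d)}$ points. A union bound shows that, with probability tending to one, *every* $W(u,\lambda)$ with $u\in\mathcal U$ has at least $D+2$ eigenvalues above $2-2\beta$.

*Step 3: a contracting move.* Let $\|z\|\le z_0$ and $u\in\mathcal U$, and suppose that $e=z-m(u)$ satisfies $0<\|e\|\le\beta/16$. Take $\lambda=e/\|e\|$.

The span of the top $D+2$ eigenvectors of $W(u,\lambda)$ contains a unit vector $v$ with $\nabla m(u)v=0$ and $v\perp u$, since these are $D+1$ linear constraints. The vector $h=\nabla^2m(u)[v,v]$ satisfies
$$\|h\|\le K,\qquad\langle\lambda,h\rangle\ge2-2\beta-\|m(u)\|\ge\beta.$$
Set
$$t^2=2\beta\|e\|/K^2,\qquad u'=\Big(1-\frac{t^2}{2d}\Big)(u+tv).$$
Since $(1-s/2)^2(1+s)\le1$ for $s\in[0,3]$, we have $u'\in\mathcal U$. Also $\|u'-(u+tv)\|\le t^2/\sqrt d$, so $\|u'-u\|\le2t$.

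For large $d$, both $t/6$ and $d^{-1/2}$ are at most $\beta/(16K)$. Taylor's theorem then gives
$$\|m(u')-m(u)-t^2h/2\|\le Kt^2\big(t/6+d^{-1/2}\big)\le\frac{\beta^2}{4K^2}\|e\|.$$
On the other hand,
$$\|e-t^2h/2\|^2\le\|e\|^2-\beta t^2\|e\|+K^2t^4/4=(1-\beta^2/K^2)\|e\|^2.$$
Together these yield $\|z-m(u')\|\le(1-\beta^2/(4K^2))\|e\|$.

Iterate the move. The step lengths are bounded by a geometric series, so the iterates converge to some $u_\infty\in\mathcal U$ with
$$m(u_\infty)=z,\qquad\|u_\infty-u\|\le23K\beta^{-3/2}\|e\|^{1/2}.\tag{7}$$

*Step 4: conclusion.* With probability tending to one, $\|m(0)\|\le z_0$. Applying Equation 7 along a segment, in steps of length at most $\beta/16$, shows that every $z$ with $\|z\|\le z_0$ is attained. By Equations 6 and 7, each such $\Psi(z)$ is regular with $q=2$ and $\mu=c_0\beta^3/(23K)^2$. These embeddings form a connected set containing $\vartheta(0)$, so they lie in $\Omega$.

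The regret bound follows from Theorem 5, since $p\le(d+1)^{\nu-1}$ and $\nu/(\nu-2)\le3$. This proves (i).

For (ii), consider the queries made when the rewards are pure noise. They are independent of $m$, so each has $\|m(u)\|>\epsilon$ with probability at most $2De^{-\epsilon^2d/(2D)}$. If none of the first $n$ does, they are the actual queries. ∎

## 8 CONCLUSION

Observed states can remove the curse of the control dimension. When the embedding is $\nu$-smooth, has an $r$-dimensional range and satisfies an error bound of order $q<\nu$ from the start to the optimum, the regret is polynomial in $d$ and has the optimal exponent of $n$ over compact control sets. Both the states and adaptivity are needed, and for $r\ge2$ the problem becomes exponentially hard at $q=\nu$.

Several questions remain. We have not optimised the degree of the polynomial in $d$, and our algorithms need not run in polynomial time. For $q>1$, Theorem 8 uses a fractal control set, so convex sets may admit a smaller exponent. Finally, Theorem 6(c) establishes regularity only along a curve to the optimum, which is all that the upper bounds require. We do not know whether the threshold is unchanged when every attainable embedding is regular.

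## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

A. A. Agrachev and Y. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111, 1983.

R. Astudillo and P. I. Frazier. Bayesian optimization of composite functions. In *ICML*, 2019.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

F.-X. Briol, A. Barp, A. B. Duncan, and M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.

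S. R. Chowdhury, R. Oliveira, and F. Ramos. Active learning of conditional mean embeddings via Bayesian optimisation. In *UAI*, 2020.

J. Djolonga, A. Krause, and V. Cevher. High-dimensional Gaussian process bandits. In *NeurIPS*, 2013.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. In *NeurIPS*, 2021.

K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

H. Frankowska and M. Quincampoix. Hölder metric regularity of set-valued maps. *Mathematical Programming*, 132, 2012.

M. E. Henderson. Multiple parameter continuation: Computing implicitly defined $k$-manifolds. *International Journal of Bifurcation and Chaos*, 12, 2002.

K. Hsu and F. Ramos. Bayesian learning of conditional kernel mean embeddings for automatic likelihood-free inference. In *AISTATS*, 2019.

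R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

J. Lehman and K. O. Stanley. Abandoning objectives: Evolution through the search for novelty alone. *Evolutionary Computation*, 19, 2011.

E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2024.

Z. Li and J. Scarlett. Regret bounds for noise-free cascaded kernelized bandits. arXiv:2211.05430, 2022.

Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: Generalization to Hölder space. In *AISTATS*, 2021.

A. Montanari and E. Subag. Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions. arXiv:2306.13326, 2023.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

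C. Qian, K. Xue, and R.-J. Wang. Quality-diversity algorithms can provably be helpful for optimization. arXiv:2401.10539, 2024.

S. Salgia, S. Vakili, and Q. Zhao. A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. In *NeurIPS*, 2021.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *COLT*, 2017.

L. Song, J. Huang, A. Smola, and K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. In *ICML*, 2009.

E. Subag. Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74, 2021.

W.-T. Tang, A. Chakrabarty, and J. A. Paulson. BEACON: A Bayesian optimization inspired strategy for efficient novelty search. arXiv:2406.03616, 2024.

W. Wang and C. N. Jones. Bayesian optimization with structured measurements: A vector-valued RKHS framework. arXiv:2605.09775, 2026.

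Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *Journal of Artificial Intelligence Research*, 55, 2016.

N. Wanigasekara and C. L. Yu. Nonparametric contextual bandits in metric spaces with unknown metric. In *NeurIPS*, 2019.
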